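\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\def\E{\mathbf E}
\def\KL{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Universal Steganographic Systems with Nearly Optimal Rate for a Given Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perfectly secure, error-free stegosystems that hide uniformly random bits in i.i.d.\ covertexts of unknown distribution, when the sender may hold back at most $n$ covertexts. Let $H_n$ be the expected empirical entropy of $n$ covertexts and $D$ the expected number of distinct ones among them. We construct a keyless system with rate $H_n-O(\sqrt{D\log 2D}/n)$. No universal system exceeds $H_n$. If the source has $k\ge2$ letters, each of probability at least a large constant over $n$, we show that none exceeds $H_n-\Omega(\sqrt k/n)$. Compared with the block system of Ryabko and Ryabko with the same $n$, the distance to the entropy of a fixed finite-alphabet source falls from order $(\log n)/n$ to the optimal order $1/n$. For sources of large min-entropy the rate rises from $\log n-\log e+o(1)$ to the optimal $\log n-o(1)$. The price is a decoding delay much longer than $n$, and a running time that we bound polynomially only for a fixed alphabet.
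\end{abstract}

\section{Introduction}
Alice sends Bob a stream of innocent-looking items, called covertexts, and Eve sees all of them. Alice would like the stream to carry a secret text without giving Eve any evidence that it does. This is the prisoners' problem of Simmons \cite{sim}. Cachin \cite{ca} put it in information-theoretic terms, calling a stegosystem perfectly secure if hiding the text does not change the distribution of the stream. Perfect security for a known distribution is studied in \cite{wm,sw}. Computational security with only sampling access to the covertexts is studied in \cite{hla,dirr}.

We work in the model of Ryabko and Ryabko \cite{rr}. An oracle gives Alice i.i.d.\ letters $x_1,x_2,\dots$ with an unknown distribution $\mu$ on an alphabet $A$. We take $A$ to be a Borel subset of the real line, which covers all finite and countable alphabets. The secret text $y^*$ is an independent sequence of fair bits, for example the output of the Vernam cipher. Alice, who may toss private coins, transmits letters $z_1,z_2,\dots$. From the first $s$ of them Bob outputs the first $\ell_s$ bits of $y^*$, and he must never err. The system is \emph{universal} if, for every $\mu$, the transmitted letters are i.i.d.\ with distribution $\mu$. Its \emph{rate} is $\liminf_s\E\ell_s/s$. It has \emph{look-ahead} $n$ if Alice chooses $z_s$ having seen only $x_1,\dots,x_{s+n-1}$. Thus $n$ bounds both the number of covertexts she holds back and the lag she introduces into a live stream.

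The system $St_n(A)$ of \cite{rr} has look-ahead $n$. It cuts the covertext into blocks of length $n$ and replaces each block by a member of the set $S$ of its rearrangements, in the manner of the random number generators of von Neumann and Elias \cite{vn,el}. By the main theorem of \cite{rr} it is universal, with rate at least $(\E\log|S|-2)/n$. Its rate is also at most $\E\log|S|/n$. (Logarithms are binary.) The construction was extended to Markov sources in \cite{rr2} and to distortion constraints in \cite{bh}, and a realisation through Peres's extractor appears in \cite{ga}. For i.i.d.\ covertexts all these systems rearrange disjoint blocks, so none exceeds $\E\log|S|/n$. We know of no better published rate for look-ahead $n$.

To state our results, let $\nu(w)$ be the composition of a word $w$, that is, its vector of letter counts. Let $h$ denote Shannon entropy, and put
$$
H_n=\E\,h\bigl(\nu(x_1\dots x_n)/n\bigr),\qquad D=\E\,|\{x_1,\dots,x_n\}|.
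$$
The sequence $H_n$ is nondecreasing, and the chain rule gives $\E\log|S|=H_1+\dots+H_n$. So the rate of $St_n(A)$ is, up to $2/n$, the \emph{average} of $H_1,\dots,H_n$. We construct a universal system with look-ahead $n$ whose rate is close to the \emph{largest} of these numbers. For every $\mu$ it is at least
\begin{equation}\label{eq:intro}
H_n-C\,\frac{\sqrt{D\log 2D}}{n},
\end{equation}
where $C$ is an absolute constant. Like $St_n(A)$, the system uses no key and draws one covertext per transmitted letter.

This improves both asymptotic conclusions of \cite{rr}. For a fixed source with $k$ letters, $St_n(A)$ falls short of $h(\mu)$ by about $(k-1)(\log n)/(2n)$, and our system by $O(k/n)$. For sources of large min-entropy we gain $\log e-o(1)\approx1.44$ bits in every letter as $n$ grows. The bound $O(1/n)$ extends to Markov sources of known order with positive transition probabilities. These comparisons are at equal look-ahead: Bob waits much longer in our system than in $St_n(A)$.

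No universal system with look-ahead $n$ has rate above $H_n$. This is essentially the converse of Merhav, Seroussi and Weinberger \cite{msw} for delay-limited simulation of a source, a problem with no message and no decoder. We prove that the need to decode costs more. If $\mu$ has $k\ge2$ letters, each of probability at least a large constant over $n$, then the rate is at most $H_n-c\sqrt k/n$, even with a key. For these sources the second term of (\ref{eq:intro}) is therefore optimal up to a factor $O(\sqrt{\log k})$.

Section~\ref{sec:simple} gives a small example of the gain. Section~\ref{sec:main} contains the general construction and Section~\ref{sec:upper} the upper bounds. Open questions are collected in Section~\ref{sec:disc}. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

\section{A simple stegosystem with look-ahead two}\label{sec:simple}
Recall that $St_2(A)$ reads the covertext in pairs. A pair of equal letters is sent as it is. A pair of different letters is sent in increasing order if the next secret bit is $0$, and in decreasing order if it is $1$. The rate is $\eta/2$, where $\eta=\Pr(x_1\ne x_2)$.

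The following system works with triples, but commits to the first letter before seeing the third. If $x_1=x_2$, Alice sends $x_1x_3x_2$ and hides nothing. Otherwise she reads a secret bit, and sends the smaller of $x_1,x_2$ for $0$ and the larger for $1$. She then draws $x_3$ and sends the two letters she holds, in increasing order for $0$ and decreasing order for $1$. Here she uses a \emph{new} bit if the three letters are distinct and $z_1$ is the smallest or the largest of them. In all other cases she uses the \emph{same} bit again.

Bob ignores a triple with $z_1=z_3$. Otherwise the first bit is $0$ exactly when $z_1<z_3$. He can see whether a second bit was used, and it is $0$ exactly when $z_2<z_3$.

For example, let $a<b<c$ and $y^*=01\dots$. The covertext $cab$ is sent as $acb$, which carries $01$. The covertext $cba$ is sent as $bac$, which carries only $0$.

\begin{claim}
This system is universal and has look-ahead $2$. Its rate is $\eta/3+2\eta'/9$, where $\eta'$ is the probability that $x_1,x_2,x_3$ are distinct.
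\end{claim}
\begin{proof}
Condition on the composition of the triple. If it is $\{a,a,b\}$, then $aba$ and the two monotone arrangements each have probability $1/3$. Suppose that the letters are distinct. Each extreme letter comes first with probability $\frac23\cdot\frac12$, and a new bit orders the other two. The middle letter comes first with probability $\frac13\cdot\frac12$ for each value of the first bit, and this value orders the other two. So all arrangements are equally likely, and a second bit is used with probability $2/3$. In every case the unread bits are independent of the transmitted triple.
\end{proof}

When letters rarely repeat, the rate is close to $5/9$, compared with $1/2$ for $St_2(A)$. The general system rests on the same two ideas. The choice of \emph{which} letters to release carries information, although Bob sees this choice only imperfectly. Whatever he fails to learn is sent again.

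\section{General construction of the stegosystem}\label{sec:main}
Fix $n\ge2$, and suppose for now that $A$ is finite, with $|A|=k\ge2$. Alice keeps a pool of $n$ letters and releases a part of it in each \emph{round}. Rounds are grouped into \emph{frames}, at the end of which the pool is emptied. Frames are grouped into \emph{sessions}, at the end of which Bob decodes.

\paragraph{The selection rule.}
Let $(P_u)$ be a finite family of distributions on a finite set $T$. Alice knows $u$ and must draw $t$ exactly from $P_u$. She wants $t$ to reveal much about a random control word to someone who does not know $u$. The following rule plays the role of the strong functional representation lemma \cite{le}, with a short control word.

Put $w=\lceil\log|T|\rceil$, and identify $T$ with a subset of the field $GF(2^w)$, whose elements are written as $w$-bit words. The control word is a pair $(g,v)$ of field elements. Call $\lfloor-\log P_u(t)\rfloor$ the \emph{level} of $t$, and let $p_i$ be the $P_u$-probability of level $i$.

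Alice privately draws a level $i$ with probability $p_i$. She then couples the uniform distribution on $w$-bit words with $P_u$ conditioned on level $i$. For $j=w,w-1,\dots,0$ in turn, she matches as much of the still unmatched mass as possible between words and elements $t$ such that the word and the product $gt$ agree in their first $j$ bits. Finally she draws $t$ from this coupling, conditionally on the word being $v$.

\begin{lemma}\label{l:sel}
Let $u$ be random, and let $(g,v)$ be uniform and independent of $u$. Then $t$ has distribution $P_u$ given $u$, and
$$
I(g,v;t)\ge H(t\mid u)-2H(i\mid u)-H(i\mid t)-12.
$$
\end{lemma}
\begin{proof}
The first statement holds by construction. Let $\Lambda$ be the smaller of $i$ and the length of the common prefix of $v$ and $gt$.

After stage $j$ of the matching, the unmatched mass is the total variation distance between the first $j$ bits of $gt$ and $j$ fair bits. Two different elements $t$ give the same $j$ bits for a fraction $2^{-j}$ of all $g$. By the leftover hash lemma \cite{ill}, the average of this distance over $g$ is at most $\sqrt{2^jq}$ if every value of $t$ has probability at most $q$. Here $q=2^{-i}/p_i$. Hence for $1\le j\le i$
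$$
\Pr(\Lambda<j\mid u,i)\le\min\Bigl\{1,\sqrt{2^{j-i}/p_i}\Bigr\}.
$$
(For $j>w$ the right side is $1$, since $|T|q\ge1$.) Summing over $j$ and averaging gives $\E(i-\Lambda)\le H(i\mid u)+5$.

Given $t$ and $\Lambda$, the pair $(g,v)$ lies in a set of prior probability $2^{-\Lambda}$. Therefore $I(g,v;t,\Lambda)\ge\E\Lambda$, and
$$
I(g,v;t)\ge\E\Lambda-H(\Lambda\mid t)\ge\E\Lambda-H(i\mid t)-H(i-\Lambda).
$$
It remains to use $\E i\ge H(t\mid u)-1$ and the unary code bound $H(i-\Lambda)\le\E(i-\Lambda)+1$.
\end{proof}

\paragraph{Frames.}
A frame has $N=3n^3$ letters. It is governed by a control word $V$ of $m=3N\lceil n\log k\rceil$ bits, of which each round uses its own segment. Put $\psi(x)=\sqrt{(\log 2x)/x}$, and let $S_t$ be the set of words with composition $t$, in lexicographic order. Alice proceeds as follows.
\begin{enumerate}
\item She sends $n$ covertext letters unchanged. If $\hat D$ of them are distinct, she sets $b=\lfloor n\psi(\hat D)/2\rfloor$, so that $1\le b\le n/2$. She draws $n-b$ letters into the pool.
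\item She performs $\lfloor(N-2n)/b\rfloor$ rounds. In each round she first adds $b$ new letters to the pool. Let $u$ be its composition, and let $P_u$ be the distribution of the composition of $b$ letters taken from it without replacement. She selects $t$ by the rule above, where $T$ is the set of all compositions of size $b$. She then reads a further $\lceil n\log k\rceil$ control bits $v'$ and extends them by private coins to a number $\xi\in[0,1)$. She sends the word with index $\lfloor\xi|S_t|\rfloor$ in $S_t$ and removes its letters from the pool.
\item She sends the rest of the pool in uniformly random order, and fills up the frame with unchanged covertext letters.
\end{enumerate}
She never holds more than $n$ letters.

\begin{lemma}\label{l:frame}
Let $V$ be uniform and independent of the covertext. Then the transmitted frame $z$ consists of $N$ i.i.d.\ letters with distribution $\mu$. The conditional distribution $p(\cdot\mid z)$ of $V$ given $z$ does not depend on $\mu$, and
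$$
I(V;z)\ge N\Bigl(H_n-O\bigl(\sqrt{D\log 2D}/n\bigr)\Bigr).
$$
\end{lemma}
\begin{proof}
Given the pool and the past, the word sent in a round is a uniform ordered sample from the pool without replacement. By induction, the transmitted letters are i.i.d., and the pool is the composition of an i.i.d.\ sample independent of them. This proves the first statement. Since $z$ is a rearrangement of the covertext $x$ drawn during the frame,
$$
\Pr(V,z)=2^{-m}\mu(z)\sum_x\Pr(z\mid x,V),
$$
which proves the second.

For the third statement we first show that
\begin{equation}\label{eq:incr}
0\le H_{j+1}-H_j\le(D-1)(\log e)/j^2\qquad(1\le j<n).
\end{equation}
Let $\beta'$ and $\beta$ be the empirical distributions of the first $j$ and the first $j+1$ letters. As $\E(\beta'\mid\beta)=\beta$, the difference in (\ref{eq:incr}) is the expected Kullback--Leibler divergence $\E\,\KL(\beta'\|\beta)$. This divergence is at most $\log e$ times the $\chi^2$-divergence, which equals $(1/\beta(x_{j+1})-1)/j^2$. Given $\beta$, the mean of $1/\beta(x_{j+1})$ is the number of distinct letters. This gives (\ref{eq:incr}).

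Now fix $b$ and consider one round. Let $\omega$ be the word sent and $\beta=u/n$. Write $P_u(\omega)=P_u(t)/|S_t|$ and $\beta(\omega)=\prod_s\beta(\omega_s)$. By the chain rule and (\ref{eq:incr}),
\begin{equation}\label{eq:round}
H(t\mid u)+\E\log|S_t|=H(\omega\mid u)=\sum_{j=n-b+1}^nH_j=bH_n-O(b^2D/n^2).
\end{equation}
To bound the entropies of the level, write $-\log P_u(t)=f(t)-Z_1+Z_2$, where
$$
f(t)=b\,h(t/b)-\log|S_t|,\quad Z_1=\log\frac{P_u(\omega)}{\beta(\omega)},\quad Z_2=b\,\KL(t/b\,\|\,\beta).
$$
We have $-\E\log\beta(\omega)=bH_n$, so $\E Z_1=O(D)$ by (\ref{eq:round}). The negative part of a log-likelihood ratio has mean at most $1$, so $\E|Z_1|=O(D)$. Also $Z_2\ge0$, and $\E Z_2=b(H_n-H_b)=O(D)$ by (\ref{eq:incr}). Thus $\E|i-f(t)|=O(D)$.

Stirling's formula gives
$$
f(t)=\sum_{a:\,u(a)>0}\Bigl(\tfrac12\log(1+t(a))+O(1)\Bigr)-\tfrac12\log(1+b).
$$
Given $u$, the ratio $(1+t(a))/(1+b\beta(a))$ has mean $1$. Its reciprocal has mean at most $2$: this is true for a binomial count, and sampling without replacement does not increase the mean of a convex function of the count \cite[Theorem~4]{ho}. So the logarithm of this ratio has bounded absolute mean. Consequently $i$ is also within mean distance $O(D)$ of a function of $u$.

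An integer random variable with absolute mean $O(D)$ has entropy $O(\log2D)$. Hence both $H(i\mid t)$ and $H(i\mid u)$ are $O(\log 2D)$. Furthermore, $v'$ is independent of $t$, and $\omega$ confines $v'$ to a fraction at most $3/|S_t|$ of its values. By Lemma~\ref{l:sel} and (\ref{eq:round}),
\begin{align*}
I(g,v,v';\omega)&\ge I(g,v;t)+I(v';\omega\mid t)\\
&\ge b\Bigl(H_n-O\Bigl(\frac{bD}{n^2}+\frac{\log 2D}{b}\Bigr)\Bigr).
\end{align*}

The control segments are independent of each other and of $b$. So $I(V;z)$ is at least the expected sum of these bounds over the rounds. The rounds cover all but at most $3n$ letters of the frame, and $3nH_n/N=O(1/n)$ because $H_n\le\log n$.

It remains to average over $b$. The variable $\hat D$ is a sum of negatively correlated indicators and has mean $D$, so $\Pr(\hat D<D/2)\le4/D$. This gives $\E\psi(\hat D)=O(\psi(D))$. Also $\psi(D)/\psi(\hat D)=O(1+\hat D/D)$. Therefore $\E b=O(n\psi(D))$ and $\E(1/b)=O(1/(n\psi(D)))$, and the bound follows.
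\end{proof}

\paragraph{Sessions.}
We now convert this mutual information into exactly decoded bits. The method is that of bits-back coding \cite{fh,tbb} and of iterative coding with feedback \cite{ow}: what the receiver still lacks becomes part of the next message. It works for unknown $\mu$ because Bob can compute $p(\cdot\mid z)$.

Alice keeps a binary \emph{tape}, which initially holds the unsent part of $y^*$. She repeats the following three steps $m$ times.
\begin{enumerate}
\item She removes the first $m$ bits of the tape and sends a frame $z$ with these bits as its control word $V$.
\item She cuts $[0,1)$ into half-open intervals with lengths $p(\cdot\mid z)$, in lexicographic order, and draws a uniform point in the interval of $V$.
\item She takes the shortest prefix of the binary expansion of this point whose dyadic interval lies inside the interval of $V$, and puts it at the front of the tape. We call its bits \emph{returned}.
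\end{enumerate}
After the last frame, the returned bits still on the tape form an initial segment of it. She sends them by $St_2(A)$, and the session ends.

Bob starts with an empty tape and goes through the frames backwards. For each frame he removes bits from the front of his tape until they determine an interval, and hence $V$. Whenever his tape is empty, he takes the next bit from the $St_2(A)$ transmission instead. He then puts $V$ at the front of his tape.

At each stage, Bob's tape followed by the unread part of Alice's final tape is equal to Alice's tape at the corresponding moment. So he takes from the $St_2(A)$ transmission exactly the returned bits, and he knows where the session ends. His final tape consists of all the secret bits that Alice removed.

\paragraph{Infinite alphabets.}
If $A$ is infinite, Alice first sends $n^2$ letters unchanged. These points and the open intervals into which they cut the line form at most $2n^2+1$ cells, known to both parties. She runs the system on the finite alphabet of cells. Whenever it outputs a cell, she sends the oldest unsent letter belonging to that cell.

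We denote the resulting stegosystem by $Pool_n(A)$.

\begin{theorem}\label{th:main}
For every $n\ge2$, the keyless stegosystem $Pool_n(A)$ has look-ahead $n$ and decodes without errors. If the covertexts are i.i.d.\ with any distribution $\mu$ on $A$, and the secret bits are independent and fair, then
\begin{itemize}
\item[(i)] the transmitted letters are i.i.d.\ with distribution $\mu$;
\item[(ii)] the rate is at least $H_n-C\sqrt{D\log 2D}/n$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{proof}
The look-ahead and the decoding were checked above. Let $A$ be finite. We may assume $\eta>0$, since otherwise the output is constant and $H_n=0$.

Suppose that before a frame the tape is uniform and independent of the transmitted text. By Lemma~\ref{l:frame} the new frame has the correct distribution. Given the whole text, including this frame, $V$ has distribution $p(\cdot\mid z)$, so Alice's point is uniform in $[0,1)$. The returned word is then a sequence of fair bits cut at a stopping time, and it is followed by independent fair bits. Hence the new tape is again uniform and independent of the text.

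It follows that the closing $St_2(A)$ transmission is also driven by fair bits. It stops at a time which Bob determines from the text. Thus a session is distributed as an i.i.d.\ sequence cut at a stopping time, and the remaining secret bits are uniform and independent of it. The sessions are therefore i.i.d., and (i) follows.

Let $\zeta$ be the length of the word returned after a frame. Counting the dyadic intervals that contain an endpoint gives
$$
\Pr(\zeta>j\mid z,V)\le2^{1-j}/p(V\mid z),\qquad\Pr(\zeta>j\mid z)\le2^{m-j}.
$$
The first bound yields $\E\zeta\le H(V\mid z)+4=m-I(V;z)+4$. The number of secret bits removed is at least the number of all bits removed minus the number returned. So a session carries at least $m(I(V;z)-4)$ secret bits on average.

The second bound yields $\E(\zeta-m)_+\le2$. A frame changes the number $G$ of returned bits on the tape to
$$
(G-m)_++\zeta\le\max\{G,m\}+(\zeta-m)_+ .
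$$
Hence $\E G\le3m$ after the last frame, and the mean length of a session is at most $mN+6m/\eta$. By the renewal reward theorem, the rate is at least
\begin{equation}\label{eq:rate}
\frac{(I(V;z)-4)_+}{N+6/\eta}\ge H_n-O\Bigl(\frac{\sqrt{D\log2D}}{n}\Bigr)-\frac{6H_n}{\eta N}.
\end{equation}
The empirical entropy is at most $\log n$, and it vanishes if all $n$ letters coincide. So $H_n\le\eta n\log n$, and the last term is $O(1/n)$. This proves (ii).

Now let $A$ be infinite, and condition on the cells. Given the sequence of cells, the letters are independent, each with distribution $\mu$ conditioned on its cell. This gives (i).

Passing to cells does not increase $D$. Also $H_n=\E\log(n/\kappa)$, where $\kappa$ is the multiplicity of $x_1$ among $x_1,\dots,x_n$. Two different new letters lie in one cell only if they are neighbours among $n^2+2$ exchangeable points, with ties ordered at random. This has probability $2/(n^2+2)$. So passing to cells increases $\E\kappa$, and hence $\E\log\kappa$, by at most $2/n$. Averaging over the cells and applying Fatou's lemma gives (ii).
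\end{proof}

We next consider the two asymptotic regimes of \cite{rr}.

\begin{corollary}\label{c:fin}
If $\mu$ has exactly $k\ge2$ letters, then for all sufficiently large $n$ the rate of $Pool_n(A)$ is at least
$$
h(\mu)-\frac{\frac12(k-1)\log e+O(\sqrt{k\log k})}{n}.
$$
The rate of $St_n(A)$ is $h(\mu)-(k-1)(\log n)/(2n)+O_\mu(1/n)$.
\end{corollary}
\begin{proof}
Use $D\le k$ and the classical expansion \cite{ba}
\begin{equation}\label{eq:bias}
H_n=h(\mu)-\frac{(k-1)\log e}{2n}+O_\mu(n^{-2}).
\end{equation}
For $St_n(A)$, average this expansion over $H_1,\dots,H_n$.
\end{proof}

\begin{corollary}
If no letter has probability above $n^{-2}$, then the rate of $Pool_n(A)$ is at least $\log n-O(\sqrt{(\log n)/n})$. The rate of $St_n(A)$ is at most $(\log n!)/n=\log n-\log e+o(1)$.
\end{corollary}
\begin{proof}
Here $H_n\ge\log n-\E(\kappa-1)\ge\log n-1/n$, and $D\le n$.
\end{proof}

The same construction removes the factor $\log n$ from the loss of the block system for Markov sources in \cite{rr2}.

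\begin{theorem}\label{th:markov}
Let $A$ be finite, $r\ge1$ and $n\ge2r+2$. There is a keyless, error-free stegosystem with look-ahead $n$ that preserves the distribution of every Markov source $\mu$ of order $r$. If all transition probabilities are positive, its rate is at least $h(\mu)-O_\mu(1/n)$, where $h(\mu)$ is the entropy rate.
\end{theorem}
\begin{proof}
Alice sends the first $r$ letters unchanged. Call a word of $r$ letters a context. The \emph{type} of a word consists of the context preceding it and its transition counts. It determines the conditional probability of the word and its final context.

Use types in place of compositions, and take $b=\lfloor n/2\rfloor$. Now $P_u$ is the distribution of the type of the first $b$ letters of a uniform word of type $u$. After a round the pool is the type of the remaining $n-b$ letters, and it is emptied by sending a uniform word of that type. In place of $St_2(A)$, use blocks of length $2r+2$ and hide a bit in the choice between $a^{r+1}a'a^r$ and $a^ra'a^{r+1}$, for two fixed letters $a\ne a'$. These words have the same type after every context.

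By induction, given the transmitted text, the pool is distributed as the type of a continuation of that text, and the oracle is in the final context of the pool. A frame has the same type as the covertext drawn for it. So $p(\cdot\mid z)$, which now also depends on the initial context, is still independent of $\mu$. Security and correct decoding follow as before.

Let the transition probabilities be positive, and let constants depend on $\mu$. Put $d=k^r(k-1)$, and let $t_j$ be the type of $j$ letters following a fixed context. We claim that
\begin{equation}\label{eq:types}
\max_t\Pr(t_j=t)=O(j^{-d/2}),\qquad H(t_j)=\tfrac d2\log j+O(1).
\end{equation}
A word is determined by the sequences of letters that follow each context. So the probability of a type is at most a product of $k^r$ multinomial probabilities. Each of these is $O(j^{-(k-1)/2})$ if every context occurs $\Omega(j)$ times, and the other types have exponentially small total probability. This proves the first bound, and with it the lower bound on the entropy. By flow conservation, a type is determined by its final context and $d$ of its counts. Each count has variance $O(j)$, which gives the upper bound.

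Condition on the context at the start of a round. Given $t$, the type $u$ is equivalent to the type of the following $n-b$ letters. So (\ref{eq:types}) gives $I(u;t)=H(u)-H(u\mid t)=O(1)$, and hence $\E|\log(P_u(t)/\Pr(t))|=O(1)$. It also gives $\E|\log\Pr(t)+\frac d2\log b|=O(1)$. Therefore $H(i)=O(1)$, and by Lemma~\ref{l:sel}
$$
I(g,v,v';\omega)\ge H(\omega)-I(u;t)-O(1)=b\,h(\mu)-O(1).
$$
Summing over rounds, $I(V;z)\ge N(h(\mu)-O(1/n))$ for every initial context of a frame. The closing transmission takes $O(1)$ letters per bit on average. So the bounds that led to (\ref{eq:rate}) hold for every initial context of a session, with $O(1)$ in place of $6/\eta$. The law of large numbers for each of these finitely many contexts, together with Fatou's lemma, gives the rate.
\end{proof}

We close this section with the resources that $Pool_n(A)$ needs for finite $A$. Bob decodes after each session, and a session has mean length at most $m(N+6/\eta)$. This is polynomial in $n$, $\log k$ and $1/\eta$. For fixed $k$ there are polynomially many pools $u$, compositions $t$ and pairs $(g,v)$. The probability that $V$ has a given prefix, jointly with $z$, can be found by a forward recursion over the pools, with $\mu$ taken to be uniform. The expected time per letter is thus polynomial in $n$ for fixed $k$. For large alphabets this computation takes exponential time.

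\section{Upper bounds on the rate}\label{sec:upper}
In this section Alice and Bob may also share a key independent of the covertexts and of $y^*$. Let $M$ denote $y^*$ together with the key. Consider any universal system with look-ahead $n$, and put
$$
u_s=\nu(x_1\dots x_{s+n})-\nu(z_1\dots z_s).
$$
The following lemma, whose argument comes from universal simulation \cite{msw}, shows that every such system keeps a pool.

\begin{lemma}\label{l:pool}
The vector $u_s$ is distributed as the composition of $n$ i.i.d.\ letters and is independent of $z_1\dots z_s$. Given both, $z_{s+1}$ has distribution $u_s/n$.
\end{lemma}
\begin{proof}
Restrict $\mu$ to a finite subset of $A$, and fix a word $w$ of length $s+1$. The conditional probability of $z_1\dots z_{s+1}=w$ given $\nu(x_1\dots x_{s+n})$ does not depend on $\mu$, and its mean is $\mu(w)$ for every $\mu$. Monomials of degree $s+n$ are linearly independent on the simplex, so these conditional probabilities are uniquely determined. They therefore equal those of the system that sends $z_j=x_j$, for which the lemma is clear. Every composition lies in a finite subset of $A$, so the result holds for all $\mu$.
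\end{proof}

\begin{theorem}\label{th:upper}
There are absolute constants $c,\lambda>0$ such that every error-free universal stegosystem with look-ahead $n$, with or without a key, has the following properties.
\begin{itemize}
\item[(i)] For every $\mu$, its rate is at most $H_n$.
\item[(ii)] If $\mu$ has exactly $k\ge2$ letters, each of probability at least $\lambda/n$, then its rate is at most $H_n-c\sqrt k/n$.
\end{itemize}
\end{theorem}
\begin{proof}
Given the key and $z_1\dots z_s$, the secret text lies in a set of prior probability $2^{-\ell_s}$. So $\E\ell_s\le I(M;z_1\dots z_s)$. Since $M$ is independent of the covertext,
$$
I(M;z_1\dots z_s)\le H(z_1\dots z_s\mid x_1,x_2,\dots)\le\sum_{j=1}^sH(z_j\mid u_{j-1})=sH_n.
$$
This proves (i).

For (ii), let $\theta$ be a small absolute constant, to be fixed at the end. No implicit constant below depends on it. Put $\lambda=4/\theta$ and $b=\lfloor\theta n/\sqrt k\rfloor$. As $n\ge\lambda k$, we have
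\begin{equation}\label{eq:par}
4\le b\le\theta n,\qquad\theta^2/4\le b^2k/n^2\le\theta^2,\qquad1/(n\mu(a))\le\theta.
\end{equation}
Let $I_s=I(M;z_1\dots z_s,u_s)$, so that $I_0=0$ and $\E\ell_s\le I_s$. It suffices to show that
$$
\epsilon=bH_n-(I_{s+b}-I_s)
$$
is bounded below by a positive absolute constant, for every $s$. We may assume $\epsilon\le1$. The idea is that a small $\epsilon$ forces a certain product to be almost independent of the order in which new covertexts arrive, whereas reversing this order changes it noticeably.

\medskip\noindent\emph{Step 1: an identity for $\epsilon$.}
Put $\Gamma=(M,z_1\dots z_s)$, and renumber the next $b$ steps from $1$ to $b$. In step $j$, the letter $z_j$ leaves the pool $u_{j-1}$ and a new covertext $x_j$ enters, giving $u_j$. Write $x=x_1\dots x_b$ and $z=z_1\dots z_b$. Let $\pi$ be the multinomial distribution of a pool, and put
$$
\rho=\prod_{j=1}^b\frac{u_{j-1}(z_j)}n,\qquad\bar\rho=\prod_{j=1}^b\frac{u_j(x_j)}n.
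$$
Both products are taken to be $0$ if some $z_j$ is absent from $u_{j-1}$. The formula for $\pi$, applied one step at a time, gives
\begin{equation}\label{eq:rev}
\pi(u_0)\mu(x)\rho=\pi(u_b)\mu(z)\bar\rho.
\end{equation}
Denote this distribution of $(u_0,x,z)$ by $Q$. It describes a pool from which letters leave uniformly at random. For fixed $(z,u_b)$, the product $\bar\rho$ is a distribution of $x$, obtained by running such a pool backwards.

Let $P$ be the true distribution of $(\Gamma,u_0,x,z)$. Since $x$ is independent of $(\Gamma,u_0)$,
$$
P(u_0\mid\Gamma)\,\mu(x)\,P(z\mid\Gamma,u_0,x)=P(z,u_b\mid\Gamma)\,P(x\mid\Gamma,z,u_b).
$$
Dividing by (\ref{eq:rev}), we obtain
\begin{equation}\label{eq:id}
\log\frac1\rho=F+\log\frac1{P(z\mid\Gamma,u_0,x)}+\log\frac{P(x\mid\Gamma,z,u_b)}{\bar\rho},
\end{equation}
where
$$
F=\log\frac{P(z,u_b\mid\Gamma)}{\mu(z)\pi(u_b)}-\log\frac{P(u_0\mid\Gamma)}{\pi(u_0)}.
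$$
Note that $F$ does not depend on the order of the letters in $x$.

By Lemma~\ref{l:pool}, $\E\log(1/\rho)=bH_n$ and $\E F=I_{s+b}-I_s$. So the means of the last two terms in (\ref{eq:id}) add up to $\epsilon$. The first of these terms is nonnegative. The mean of the second is $\KL(P\|P')$, where $P'$ draws $(u_0,x,z)$ from $Q$ and then draws $\Gamma$ from $P(\cdot\mid z,u_b)$. In particular $\epsilon\ge0$.

By Pinsker's inequality, $P$ and $P'$ are at total variation distance $O(\sqrt\epsilon)$. The negative part of the last term in (\ref{eq:id}) has mean at most $\log e$ times this distance. Hence $\E|\log(1/\rho)-F|=O(\sqrt\epsilon)$, and
\begin{equation}\label{eq:close}
P'\bigl(\rho>0,\ |\log(1/\rho)-F|\le\theta^2\bigr)\ge1-O(\sqrt\epsilon/\theta^2).
\end{equation}

\medskip\noindent\emph{Step 2: a symmetric approximation of $Q$.}
Under the distribution $Q^*$, let $u_0$ have distribution $\pi$, let $x$ be an independent i.i.d.\ sample from $\mu$, and, given these, let the $z_j$ be i.i.d.\ with distribution $u_0/n$. The vectors $u_j$ are defined by the same additions and subtractions as before, and may now have negative entries. All expectations below are under $Q^*$. We show that $Q$ and $Q^*$ are at total variation distance $O(\theta)$.

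Read $1/u_0(a)$ as $0$ when $u_0(a)=0$. Since $n\mu(a)\ge1$, the standard binomial estimates give
\begin{equation}\label{eq:bin}
\begin{gathered}
\E\,u_0(a)^{-p}=\Theta\bigl((n\mu(a))^{-p}\bigr)\qquad(p=1,2,3),\\
\E(u_0(a)-n\mu(a))^4=O\bigl((n\mu(a))^2\bigr).
\end{gathered}
\end{equation}
Put $\delta_j=(u_{j-1}(z_j)-u_0(z_j))/u_0(z_j)$. Given $u_0$, the mean square of $u_{j-1}(a)-u_0(a)$ is at most
$$
b\mu(a)+b\,u_0(a)/n+(b/n)^2(u_0(a)-n\mu(a))^2.
$$
Dividing by $nu_0(a)$, summing over $a$ and using (\ref{eq:bin}) with the Cauchy--Schwarz inequality, we get $\E\delta_j^2=O(bk/n^2)$. Thus $\E\sum_j\delta_j^2=O(\theta^2)$.

Given $u_0$, $x$ and $z_1\dots z_{j-1}$, the mean of $\delta_j$ is $-|\{i<j:u_0(x_i)=0\}|/n$. Moreover,
\begin{equation}\label{eq:miss}
\Pr(u_0(x_i)=0)=\sum_a\mu(a)(1-\mu(a))^n\le k/n.
\end{equation}
So the sum of these conditional means has absolute mean at most $\theta^2$. The remaining part of $\sum_j\delta_j$ is a sum of martingale differences, and therefore $\E|\sum_j\delta_j|=O(\theta)$.

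Outside an event of probability $O(\theta^2)$ we have $\sum_j\delta_j^2\le1/4$. There $\rho>0$, and the likelihood ratio $L=Q/Q^*$ satisfies
\begin{equation}\label{eq:lr}
L=\rho\prod_j\frac n{u_0(z_j)}=\prod_j(1+\delta_j),\qquad\Bigl|\ln L-\sum_j\delta_j\Bigr|\le\sum_j\delta_j^2.
\end{equation}
Since $(1-L)_+\le|\ln L|$, the total variation distance $\E(1-L)_+$ is $O(\theta)$, as claimed.

We may therefore replace $Q$ by $Q^*$ in the definition of $P'$, losing $O(\theta)$ in (\ref{eq:close}). (When $u_b$ has a negative entry, draw $\Gamma$ from any fixed distribution.) The resulting distribution is invariant under reversal of the word $x$, and so is $F$. Let $\rho^\circ$ be the value of $\rho$ after this reversal. Applying (\ref{eq:close}) to both orders gives
\begin{equation}\label{eq:same}
Q^*\bigl(\rho\rho^\circ>0,\ |\log(\rho/\rho^\circ)|\le2\theta^2\bigr)\ge1-O(\theta)-O(\sqrt\epsilon/\theta^2).
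\end{equation}

\medskip\noindent\emph{Step 3: reversal changes $\rho$.}
Let $\Delta_j$ be the composition of the first $j-1$ letters of $x$ minus that of its last $j-1$ letters. Reversal decreases $\delta_j$ by $W_j=\Delta_j(z_j)/u_0(z_j)$. Given $(u_0,x)$, the $W_j$ are independent, with means and second moments
$$
\alpha_j=-\frac1n\sum_{a:\,u_0(a)=0}\Delta_j(a),\qquad\sigma_j^2=\sum_{a:\,u_0(a)>0}\frac{\Delta_j(a)^2}{n\,u_0(a)}.
$$
The vector $\Delta_j$ is independent of $u_0$. It is a sum of $q_j=\min\{j-1,b-j+1\}$ independent copies of the symmetric vector $\nu(x_1)-\nu(x_b)$. Hence
\begin{gather*}
\E\Delta_j(a)^2=2q_j\mu(a)(1-\mu(a)),\\
\E\Delta_j(a)^2\Delta_j(a')^2=O\bigl(b^2\mu(a)\mu(a')+b\mu(a)\mathbf 1_{a=a'}\bigr).
\end{gather*}
Together with (\ref{eq:par}) and (\ref{eq:bin}), these give
\begin{align*}
\sum_j\E\sigma_j^2&=\Omega\bigl(b^2(k-1)/n^2\bigr)=\Omega(\theta^2),\\
\E\Bigl(\sum_j\sigma_j^2\Bigr)^2&\le b\sum_j\E\sigma_j^4=O\Bigl(\frac{b^4k^2}{n^4}+\frac{b^3k\theta}{n^3}\Bigr)=O(\theta^4),\\
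\sum_j\E W_j^4&=O\Bigl(\frac{b^3k\theta}{n^3}+\frac{b^2k\theta^2}{n^2}\Bigr)=O(\theta^4).
\end{align*}
By (\ref{eq:miss}), $\sum_j\E|\alpha_j|=O(\theta^2)$ and $\sum_j\E\alpha_j^2=O(\theta^2/n)=O(\theta^3)$.

Put $W=\sum_j(W_j-\alpha_j)$. For small $\theta$ we obtain $\E W^2=\Omega(\theta^2)$ and
$$
\E W^4\le3\,\E\Bigl(\sum_j\sigma_j^2\Bigr)^2+16\sum_j\E W_j^4=O(\theta^4).
$$
By the Paley--Zygmund inequality, $Q^*(|W|\ge2c_1\theta)\ge c_1$ for some $c_1>0$ independent of $\theta$.

Apply (\ref{eq:lr}) to both orders of $x$. Outside an event of probability $O(\theta^2)$, the difference between $\ln(\rho/\rho^\circ)$ and $W$ is bounded by a variable with mean $O(\theta^2)$. Markov's inequality now gives
$$
Q^*\bigl(\rho\rho^\circ>0,\ |\ln(\rho/\rho^\circ)|\ge c_1\theta\bigr)\ge c_1-O(\theta).
$$
For small $\theta$ this event is disjoint from the event in (\ref{eq:same}), so $c_1\le O(\theta)+O(\sqrt\epsilon/\theta^2)$. Fixing a sufficiently small $\theta$ yields $\epsilon=\Omega(\theta^4)$, which proves (ii).
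\end{proof}

Theorem~\ref{th:upper}, Corollary~\ref{c:fin} and (\ref{eq:bias}) together give the following.

\begin{corollary}
Let $\mu$ have exactly $k\ge2$ letters, and let $R_n(\mu)$ be the supremum of the rates at $\mu$ of error-free universal stegosystems with look-ahead $n$. There are absolute constants $c',C'>0$ such that, for all sufficiently large $n$,
$$
c'\sqrt k\ \le\ n\bigl(h(\mu)-R_n(\mu)\bigr)-\frac{(k-1)\log e}{2}\ \le\ C'\sqrt{k\log k}.
$$
This holds whether or not a key is allowed.
\end{corollary}

\section{Discussion}\label{sec:disc}
A block system lets its pool run down from $n$ letters to none, and so earns the average of $H_1,\dots,H_n$. Keeping the pool well filled earns almost $H_n$, with perfect security, exact decoding and no key. Theorem~\ref{th:upper} shows that a part of the remaining loss cannot be avoided.

Two questions about the rate remain. Our bounds on the distance to $H_n$ differ by a factor of order $\sqrt{\log k}$, and we do not know the exact constant even for a binary source. Also, part (ii) of Theorem~\ref{th:upper} relies on letters being repeated in the pool. For a source without atoms we only know that the distance from the best rate to $\log n$ is $O(\sqrt{(\log n)/n})$.

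The system $Pool_n(A)$ is not meant to be practical. Its sessions are long, and for large alphabets it is slow. The most useful next step would be to reach the rate $\log n-o(1)$ for sources of large min-entropy with fast algorithms and a short decoding delay.

\end{document}
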